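\documentclass{article}
\usepackage[algoruled]{algorithm2e}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ropt}{R_{\rm OPT}}
\newcommand{\Ralg}{R_{\rm ALG}}

\begin{document}

\title{Tight Bounds for Clustering and Diameter Approximation\\
by Growing Clusters from Randomly Ordered Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ceccarello, Pietracaprina, Pucci and Upfal approximate the $k$-center radius and the diameter of an unweighted $n$-node graph within a factor $O(\log^3 n)$ by growing clusters from randomly sampled centers. We determine how far this method can go. We consider all algorithms that release the nodes as candidate centers in uniformly random order and grow clusters at unit speed. The release times may be chosen with full knowledge of the graph and of the order.

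For $k$-center with $\log^4 n\le k\le n^{1/5}$, the best worst-case ratio of such an algorithm is $\Theta(\log n)$. For the diameter, allow $k$ clusters and a growing time of $\lambda$ times the optimal $k$-center radius, where $n^{\epsilon}\le k\le n^{1-\epsilon}$ and $\log^3 n\le\lambda\le n^{\epsilon/20}$ for a constant $\epsilon>0$. The best ratio is then $\Theta(\log n)$ for their estimate based on the unweighted quotient graph, and $\Theta(\log n/\log\lambda)$ for the weighted one. Pareto start times attain the latter bound, whereas exponential start times cannot beat $\log n$.

For polylogarithmic $\lambda$, a lower bound of $\Omega(\log n/(\log\log n)^3)$ holds on a family of planar bounded-degree graphs of constant doubling dimension. On another such family, for a suitable granularity, the simplified algorithm used in their experiments overestimates the diameter by a factor $n^{1/14-o(1)}$.
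\end{abstract}

\section{Introduction}

A common way to study a graph that does not fit on one machine is to replace it with a small summary. One grows disjoint clusters in parallel from random centers, contracts each cluster to a node, and examines the resulting \emph{quotient graph}. This needs only linear space and a sequence of breadth-first steps, and on graphs of large diameter the number of steps can be far smaller than the diameter.

The main design choice is \emph{when} new centers start. Meyer~\cite{Meyer} starts them all at once. Miller, Peng and Xu~\cite{MPX} use exponentially distributed start times, in an algorithm we call {\tt MPX}. Ceccarello, Pietracaprina, Pucci and Upfal~\cite{CPPU} start a batch whenever the number of uncovered nodes halves ({\tt CLUSTER}), or at fixed intervals with doubling probability ({\tt CLUSTER2}). They obtain $O(\log^3 n)$-approximations to $k$-center and to the diameter $\Delta$. With $k$ clusters, their number of steps is within a polylogarithmic factor of the optimal $k$-center radius $\Ropt(k)$, which is much smaller than $\Delta$ when $k$ is large and the doubling dimension is low. In their experiments the diameter estimate was always within a factor two of the truth. This raises the question of whether a better analysis, or better timing, gives a constant ratio in a comparable number of steps.

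We answer this question for all timings at once. The four algorithms above release the nodes in uniformly random order, and a released node becomes a center if it is still uncovered. We call any choice of release times consistent with the order a \emph{schedule}. Our lower bounds hold even if the schedule is chosen after seeing both the graph and the order. They do not apply to algorithms that select centers in other ways.

For $k$-center with $\log^4 n\le k\le n^{1/5}$, we show that the best ratio of a schedule is $\Theta(\log n)$. If $\gamma k$ centers are allowed, with $1\le\gamma\le k$, it is $\Theta(\log n/\log(2\gamma))$.

Our main result is the tradeoff between time and accuracy for the diameter. Suppose that a schedule may produce $k$ clusters and run for $\lambda\Ropt(k)$ steps, where $n^\epsilon\le k\le n^{1-\epsilon}$ and $\log^3 n\le\lambda\le n^{\epsilon/20}$. Two estimates are proposed in~\cite{CPPU}. For the one based on the unweighted quotient graph, the best ratio is $\Theta(\log n)$ throughout this range. For the one based on the weighted quotient graph, it is
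\[
\Theta\!\left(\frac{\log n}{\log\lambda}\right).
\]
Thus, with polylogarithmic $\lambda$, the ratio $O(\log^3 n)$ can be lowered to $\Theta(\log n/\log\log n)$ and no further. A constant ratio is achievable, but only with $\lambda=n^{\Omega(1)}$. The matching schedule draws its start times from a Pareto distribution and runs in linear space in MapReduce. On our hard instance, {\tt MPX} has ratio $\Omega(\log n)$ for every parameter that respects the two budgets.

The hard instances for these results are trees of high degree, so one might hope for better behavior on the graphs that~\cite{CPPU} targets. We show that most of the difficulty remains. There are planar graphs of maximum degree four and constant doubling dimension on which, for a suitable $k=n^{\Theta(1)}$ and polylogarithmic $\lambda$, every schedule has ratio $\Omega(\log n/(\log\log n)^3)$. The experiments of~\cite{CPPU} use {\tt CLUSTER} in place of {\tt CLUSTER2}, and no guarantee is claimed there for this variant. We give graphs of the same kind on which, for a suitable granularity, its ratio is $n^{1/14-o(1)}$ or worse.

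Section~\ref{sec:prev} reviews earlier work. Section~\ref{sec:sched} defines schedules and treats $k$-center. Section~\ref{sec:diam} proves the tradeoff for the diameter, and Section~\ref{sec:mr} implements the matching schedule. Section~\ref{sec:planar} presents the planar examples, and Section~\ref{sec:concl} concludes.

\section{Previous work}\label{sec:prev}

Estimating the diameter through a weighted quotient graph goes back to Meyer~\cite{Meyer}. Paths with heavy side branches appear as difficult inputs for his method in~\cite{AMV}. Our combs use the same idea, but they must defeat a schedule that is chosen after the graph. The algorithm of~\cite{CPPU} was extended to weighted graphs in~\cite{CPPU2}, again with ratio $O(\log^3 n)$.

Chang, Dani, Hayes and Pettie~\cite{CDHP} showed that distances in the unweighted quotient graph of {\tt MPX} are rescaled original distances, up to distortion $O(\log n)$. The $O(\log n)$ upper bound for the unweighted estimate is therefore essentially theirs. Our upper bound for $k$-center is a short application of the standard count of nearly winning centers in {\tt MPX}~\cite{MPVX}. In both cases, what is new here is the matching lower bound.

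The closest precedent for our weighted upper bound is due to Czumaj and Davies~\cite{CD}, who sharpened a result of Haeupler and Wajc~\cite{HW}. They choose the parameter $\beta$ of {\tt MPX} at random among $\Theta(\log\Delta)$ scales. For each node, with constant probability over this choice, the expected distance to its center is $O(\log n/(\beta\log\Delta))$. The good scales depend on the node, and their broadcasting algorithm switches among many clusterings. A quotient graph comes from a single clustering, which must be good for all shortest paths together, and Pareto start times provide one. Changing the distribution is not a new idea in itself: truncated shifts are used in~\cite{CDH}, and random multiplicative magnitudes with a power-law tail are used in~\cite{Filtser}.

Chang, Dani and Hayes~\cite{CDH} showed that the distortion bound for {\tt MPX} is nearly tight on cycles. They also showed that on some graphs of logarithmic diameter, at a suitable scale, every clustering has distortion $\Omega(\log^{1/3}n)$. These results concern the worst pair of nodes in the unweighted quotient graph. We know of no earlier lower bound on diameter estimates that holds for all schedules.

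Other techniques escape our lower bounds. Voronoi cells around a maximal independent set of a power graph have constant distortion when the doubling dimension is constant~\cite{CDH}. Graph $k$-center has a near-linear-time $2$-approximation~\cite{Thorup}. Parallel approximate shortest paths~\cite{ASZ,Li} give a constant-factor approximation to the diameter in polylogarithmic depth and near-linear work, by considerably more involved methods.

\section{Clustering schedules}\label{sec:sched}

Let $G=(V,E)$ be a connected unweighted graph with $n$ nodes and diameter $\Delta$. For $k<n$, let $\Ropt(k)\ge1$ be the least $r$ such that $k$ balls of radius $r$ cover $V$. Logarithms are in base two, $n$ is sufficiently large, and \emph{with high probability} means with probability $1-n^{-\Omega(1)}$. Every node $v$ draws an independent \emph{key} $\xi_v$, uniform in $(0,1)$.

\begin{definition}\label{def:sched}
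A \emph{schedule} is a nondecreasing function $t:(0,1)\to[0,\infty)$, which may depend on $G$ and on all the keys. Node $v$ is \emph{released} at time $t_v=t(\xi_v)$, and node $u$ is \emph{covered} at time
\[
f(u)=\min_{v\in V}\{t_v+\dist(v,u)\}.
\]
The \emph{duration} is $T=\max_u f(u)$. A \emph{clustering grown by $t$} is a partition of $V$ into clusters, each with a center $c$, such that every node $u$ of the cluster satisfies $f(u)=t_c+\dist(c,u)$ and is joined to $c$ by a shortest path of $G$ lying in the cluster.
\end{definition}

Ties may be broken arbitrarily. Replacing $t$ with $\min\{t,T\}$ changes neither $f$ nor the validity of the clustering, so in the lower bounds we assume $t\le T$. The maximum cluster radius $\Ralg$ is at most $T$.

Algorithm {\tt MPX} is the schedule $t_v=\delta_{\max}-\delta_v$, where $\delta_v=\beta^{-1}\ln(1/\xi_v)$ and $\delta_{\max}=\max_v\delta_v$. Now consider an algorithm whose $i$th batch selects each uncovered node independently with a probability $p_i$ that may depend on the past. Let $x_0=0$ and $1-x_i=(1-x_{i-1})(1-p_i)$, and release the keys in $(x_{i-1},x_i]$ when the batch starts. Given the past, the keys of the uncovered nodes are independent and uniform in $(x_{i-1},1)$, so this reproduces the algorithm. Hence {\tt CLUSTER}, {\tt CLUSTER2} and Meyer's single random batch are schedules as well.

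We will use a result of Meir and Moon, together with the merging argument from the proof of~\cite[Theorem~2]{CPPU}.

\begin{fact}[\cite{MM}]\label{fact:mm}
For every integer $c\ge1$, a connected graph with $k\ge c$ nodes can be covered by $\lfloor k/c\rfloor$ balls of radius $c-1$.
\end{fact}

\begin{lemma}\label{lem:merge}
For integers $1\le c\le k<n$, we have $\Ropt(\lfloor k/c\rfloor)\le 3c\,\Ropt(k)$.
\end{lemma}
\begin{proof}
Apply Fact~\ref{fact:mm} to the quotient graph of the Voronoi partition around $k$ optimal centers. Centers of adjacent cells are within distance $2\Ropt(k)+1$. The selected centers therefore cover $G$ with radius $(c-1)(2\Ropt(k)+1)+\Ropt(k)$.
\end{proof}

\subsection{Approximation to $k$-center}

A schedule that releases keys slowly lets its first clusters grow too far. One that releases them quickly starts many centers in the same place before any of them can cover the others. The next theorem balances the two effects.

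\begin{theorem}\label{thm:kcenter}
Let $1\le\gamma\le k$.
\begin{enumerate}
\item[(a)] For every connected graph and $4\le k<n$, {\tt MPX} with a suitable $\beta$ returns, with probability at least $1/2-1/n$, at most $\gamma k$ clusters of radius $O(\Ropt(k)\log n/\log(2\gamma))$.
\item[(b)] For $\log^4n\le k\le n^{1/5}$, there is an $n$-node tree on which, with high probability, every clustering with at most $\gamma k$ clusters grown by a schedule leaves some node at distance $\Omega(\Ropt(k)\log n/\log(2\gamma))$ from all the centers.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $R=12\Ropt(k)$ and $\beta=\ln(2\gamma)/(2R)$. By Lemma~\ref{lem:merge}, $V$ can be split into at most $k/4$ sets of diameter at most $2R$ in $G$. Let $v$ belong to one of these sets, and let $y$ be the largest of the other shifts in the set. Node $v$ can be a center only if $\delta_v\ge y-2R$, and $\Pr(\delta_v\ge y-2R)\le e^{2\beta R}\Pr(\delta_v>y)$. Exactly one node of the set has the largest shift, so the set contains at most $e^{2\beta R}=2\gamma$ centers in expectation. By Markov's inequality there are at most $\gamma k$ centers with probability at least $1/2$. Moreover, $\Ralg\le\delta_{\max}\le2\beta^{-1}\ln n$ with probability at least $1-1/n$.

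(b) Let $B=64\gamma$ and $M=\lfloor\log n/(5\log B)\rfloor$. If $M<500$, the claimed ratio is a constant and a star suffices. Otherwise let
\[
A=\lfloor M/50\rfloor,\qquad Z=\lfloor 2k/(3M)\rfloor,\qquad \theta_i=n^{-1/4}B^{-i}.
\]
Then $MZ\ge k/2$ and $Z\ge\log^3n$. From a root, hang $M$ paths of $A+Z$ nodes each, numbered $1,\dots,M$. The last $Z$ nodes of path $i$ are \emph{hubs}, and each receives $\lceil16\gamma/\theta_i\rceil$ leaves. This uses $O(n^{0.85})$ nodes. All remaining nodes become leaves of the root. The tree has at most $k$ internal nodes, so $\Ropt(k)=1$.

With high probability the keys have the following properties.
\begin{itemize}
\item No internal node has a key at most $\theta_0$, and no leaf of a hub has a key at most $\theta_{3M}$. The expected numbers of such nodes are at most $k\theta_0$ and $17\gamma kB^{-2M}$, and both are $n^{-\Omega(1)}$.
\item Some leaf of the root has a key at most $\theta_{3M}$, because $\theta_{3M}\ge n^{-0.85}$.
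\item On each path $i$, at least $3Z/4$ hubs have $8\gamma$ or more leaves with key at most $\theta_i$. Each hub does so independently with probability at least $1-e^{-2}$.
\item For $0\le j<3M-i$, the number $n_{i,j}$ of hubs on path $i$ that have a leaf with key at most $\theta_{i+j}$ is at most $2^{1-j}Z+O(\log n)$. Each hub has such a leaf independently with probability at most $2^{-j}$.
\end{itemize}
Fix such keys and any schedule, and let $g_i=t(\theta_0)-t(\theta_i)$.

Suppose first that the root is covered by time $t(\theta_0)-A$. The path nodes at depths $1,\dots,A-1$ are then covered before they are released, so they are not centers. A path node at depth $\lfloor A/2\rfloor$ is at distance at least $\lfloor A/2\rfloor=\Omega(M)$ from all centers, as required.

Suppose instead that the root is covered later. We show that there are more than $\gamma k$ centers. The root is covered by time $t(\theta_{3M})+1$, so $g_{3M}<A+1$. For a hub $z$ on path $i$, let $\alpha_z\ge0$ be the amount by which the first release among its leaves precedes $t(\theta_i)$, with $\alpha_z=0$ if it does not. If the least key of these leaves lies in $(\theta_{i+j+1},\theta_{i+j}]$ with $j\ge0$, then $\alpha_z\le g_{i+j+1}-g_i$.

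Call $z$ \emph{spoiled} if $f(z)\le t(\theta_i)-1$. The center of a spoiled hub is not an internal node. Nor can its cluster arrive through the root, since it would arrive after time $t(\theta_0)$. So the center is a leaf of a hub $z'$ on the same path, and $\dist(z,z')\le\alpha_{z'}-2$. Each $z'$ therefore accounts for at most $2\alpha_{z'}$ spoiled hubs, and their total number is at most
\[
2\sum_{i=1}^{M}\sum_{j=0}^{3M-i-1}n_{i,j}\,(g_{i+j+1}-g_{i+j})
\le 2g_{3M}\bigl(4Z+O(M\log n)\bigr)\le 9(A+1)Z\le MZ/4 .
\]
Hence at least $MZ/2\ge k/4$ hubs are unspoiled and have at least $8\gamma$ leaves released by the corresponding time $t(\theta_i)$. No other cluster can reach such a leaf by that time, so all these leaves are centers. There are at least $2\gamma k$ of them.
\end{proof}

\section{Diameter estimation}\label{sec:diam}

The quotient graph of a clustering has a node for each cluster, and two clusters are adjacent if an edge of $G$ joins them. Let $\Delta_C$ be its diameter. Give each of its edges a weight equal to the length of a shortest path between the two centers inside the union of the two clusters, and let $\Delta'_C$ be the weighted diameter. The estimates of~\cite{CPPU} are
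\[
\Delta'=2\Ralg(\Delta_C+1)+\Delta_C
\qquad\text{and}\qquad
\Delta''=2\Ralg+\Delta'_C ,
\]
and they satisfy $\Delta\le\Delta''\le\Delta'$. With high probability, {\tt CLUSTER2}$(\tau)$ achieves $\Delta'=O(\Delta\log^3n)$ with at most $k=\Theta(\tau\log^4n)$ clusters and duration $O(\Ropt(\tau)\log^2n)$~\cite{CPPU}. By Lemma~\ref{lem:merge}, this duration is $O(\Ropt(k)\log^6n)$.

\subsection{A lower bound for all schedules}

Our tree contains a spider and many combs. The spider forces the schedule to wait between releasing very small keys and releasing moderately small ones. During the wait, clusters born at the tips of the teeth of a comb reach its spine. If many of them start at nearly the same time, the spine is cut into short pieces with distant centers. Any one comb can be defeated by slowing down at the right moment. We show that a schedule of bounded duration cannot do this for all of them.

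Fix a constant $\epsilon\in(0,1/2]$ and let $n^\epsilon\le k\le n^{1-\epsilon}$. Let $N=2^M$ be the largest power of two not exceeding $n^{\epsilon/19}$, and set
\[
D=N^4,\qquad \theta_*=N^{-8},\qquad \theta_i=\frac{2^{-i}}{kN^{11}}\quad(i\ge0).
\]
Each of the following gadgets is joined to a common root by its own path of $D$ edges.
\begin{itemize}
\item A \emph{spider} with $kN^9$ legs of $N$ edges each, attached at its hub.
\item A \emph{comb} $(i,h,s)$ for every integer $0\le i\le M$ and all powers of two $2\le h\le N^2$ and $1\le s\le N^3$. Its spine is a path through $Z=D/s$ \emph{feet}, spaced $s$ apart, and it is attached at its first foot. Each foot carries a \emph{tooth}, which is a path of $h-1$ edges whose far end has $1/\theta_i$ leaves.
\item A \emph{star} made of all remaining nodes, attached at its hub.
\end{itemize}
The leaves of the teeth and of the star, and the nodes of the spider other than its hub, are \emph{heavy}. All other nodes are \emph{light}. There are $O(M^3)$ combs, so there are at most $N^7\le k$ light nodes. Taking them as centers gives $\Ropt(k)\le N$. At most $kN^{17}\le n^{1-2\epsilon/19}$ nodes lie outside the star, and $\Delta=\Theta(D)$.

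A tooth $z$ of comb $(i,h,s)$ is \emph{early} if one of its leaves has a key at most $\theta_i$. In that case, let $j_z\ge0$ be the largest $j$ such that one of its leaves has a key at most $\theta_{i+j}$, and let $X_z=(j_z+1)(5/4)^{j_z}$. Otherwise let $X_z=0$.

\begin{lemma}\label{lem:keys}
With high probability, all of the following hold.
\begin{enumerate}
\item[(K1)] The keys of the light nodes exceed $\theta_*$, those of the spider exceed $\theta_0$, and those of the leaves of the combs exceed $\theta_{6M}$.
\item[(K2)] More than $k$ legs of the spider end in a node with key at most $\theta_*$, and some leaf of the star has a key at most $\theta_{6M}$.
\item[(K3)] In every comb, at least $Z/2$ teeth are early and $\sum_zX_z\le8Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
The expected number of nodes violating (K1) is $O(M^3/N)$. The two binomial counts in (K2) have means $kN$ and $n^{\Omega(1)}$. For (K3), the teeth of a comb are independent, and each is early with probability at least $1-1/e$. A tooth is early with $j_z\ge j$ with probability at most $2^{-j}$. Hence
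\[
\E X_z\le\sum_{j\ge0}(j+1)(5/8)^j=64/9<8,\qquad
\E X_z^2\le\sum_{j\ge0}(j+1)^2(25/32)^j=O(1).
\]
Since $Z\ge N$, Chebyshev's inequality shows that each comb violates (K3) with probability $O(1/N)$.
\end{proof}

The rest of the argument is deterministic. Fix keys satisfying (K1)--(K3), a number $2\le\lambda\le N$, and a clustering with at most $k$ clusters grown by a schedule of duration $T\le\lambda\Ropt(k)\le N^2$. Since $T<D$, no node of a gadget has its center in another gadget. Define
\[
g_i=t(\theta_*)-t(\theta_i).
\]

\begin{lemma}\label{lem:wait}
$N\le g_0\le g_1\le\dots\le g_{6M}\le\lambda N$.
\end{lemma}
\begin{proof}
Only the first inequality needs an argument. The end of a leg with key at most $\theta_*$ is covered by time $t(\theta_*)$. Its center is light or in the spider, so it is released no earlier than $t(\theta_0)$. The center is therefore within distance $g_0$. If $g_0<N$, it lies on the same leg and is not the hub, and (K2) gives more than $k$ centers.
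\end{proof}

\begin{lemma}\label{lem:comb}
Suppose that a comb $(i,h,s)$ satisfies $h<g_i$ and
\begin{equation}\label{eq:slope}
g_{i+j+1}-g_i\le\frac{s}{64}\,(j+1)(5/4)^j\qquad\text{for }0\le j<6M-i .
\end{equation}
Then $\Delta_C\ge D/(8s)$ and $\Delta'_C\ge hD/(4s)$.
\end{lemma}
\begin{proof}
Let $\alpha_z\ge0$ be the amount by which the first release among the leaves of tooth $z$ precedes $t(\theta_i)$, with $\alpha_z=0$ if it does not. By (K1) and~\eqref{eq:slope}, $\alpha_z\le sX_z/64$. Say that $z$ \emph{shadows} another tooth if their feet are within distance $\alpha_z$. Tooth $z$ shadows at most $2\alpha_z/s\le X_z/32$ others. By (K3), at least $Z/4$ teeth are early and not shadowed.

A leaf of such a tooth can reach its foot by time $t(\theta_i)+h$. Leaves of other teeth can reach it only strictly later. Light nodes are released no earlier than $t(\theta_*)>t(\theta_i)+h$. So the center of the foot is a leaf of its own tooth.

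This gives at least $Z/4$ clusters that meet the spine and whose centers are at pairwise distance at least $2h$. The quotient of a tree by connected clusters is a tree, so the quotient path from the first of these clusters to the last visits all of them. It has at least $Z/4-1\ge Z/8$ edges and weight at least $2hZ/8$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\epsilon\in(0,1/2]$ be a constant and let $n^\epsilon\le k\le n^{1-\epsilon}$. There is an $n$-node tree on which the following holds with high probability. For every $2\le\lambda\le n^{\epsilon/20}$, every clustering with at most $k$ clusters grown by a schedule of duration at most $\lambda\Ropt(k)$ satisfies
\[
\Delta'=\Omega(\Delta\log n)\qquad\text{and}\qquad
\Delta''=\Omega\!\left(\Delta\,\frac{\log n}{\log\lambda}\right).
\]
The implied constants depend only on $\epsilon$.
\end{theorem}
\begin{proof}
We use the tree above. Note that $\lambda\le N$ and $M=\Theta(\log n)$.

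We start with $\Delta''$. Let $w=M/\log\lambda$. If $w<4$, the bound $\Delta''\ge\Delta$ suffices. Otherwise choose $i\in\{0,\dots,6M\}$ to maximize $g_i(1+1/w)^{-i}$. Comparing with index $0$ and using Lemma~\ref{lem:wait}, we get
\[
2^{i/w}\le(1+1/w)^i\le g_i/g_0\le\lambda ,
\]
so $i\le M$. Comparing with index $i+j+1$, we get
\[
g_{i+j+1}-g_i\le g_i\bigl((1+1/w)^{j+1}-1\bigr)\le\frac{g_i}{w}\,(j+1)(5/4)^j .
\]
Take powers of two $h\in[g_i/2,g_i)$ and $s\in[64g_i/w,128g_i/w)$. The comb $(i,h,s)$ exists because $N\le g_i\le N^2$. Lemma~\ref{lem:comb} gives $\Delta''\ge\Delta'_C\ge wD/1024$.

For $\Delta'$, let $g=g_{6M}$ and choose $i\in\{0,\dots,6M\}$ to maximize $g_i-ig/M$. The maximum is at least $g_0>0$, so $i<M$. Also, $g_{i+j+1}-g_i\le(j+1)g/M$. Lemma~\ref{lem:comb}, with $h=N/2$ and a power of two $s\in[64g/M,128g/M)$, gives $\Delta_C\ge DM/(1024g)$.

Now take the node at distance $\lfloor g\rfloor-2$ from the hub of the star on its path to the root. By (K2) it is covered before time $t(\theta_*)$. Its center is therefore heavy, and must be a leaf of the star. Hence $\Ralg\ge g/2$, and $\Delta'\ge2\Ralg\Delta_C\ge DM/1024$.
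\end{proof}

The proof uses only that each edge weight is at least the distance in $G$ between the two centers. Computing those distances exactly would therefore not help.

For {\tt MPX} the numbers $g_i$ form an arithmetic progression, with $g_{j+1}-g_0=(j+1)g_0/\log(kN^3)$. Lemma~\ref{lem:comb} then applies with $i=0$, $h=\Theta(g_0)$ and $s=\Theta(g_0/\log n)$. So on this tree {\tt MPX} has $\Delta''=\Omega(\Delta\log n)$ for every $\beta$ that meets the two budgets of Theorem~\ref{thm:lower}.

\subsection{A matching schedule}

The lower bound suggests that the numbers $g_i$ should form a geometric progression. The following schedule does essentially this. Its parameters are $1\le a\le\log n$ and $R\ge1$.

\begin{algorithm}[h]
\caption{{\tt PARETO}$(a,R)$}
\DontPrintSemicolon
Give each node $v$ the shift $\delta_v=aR\,\xi_v^{-1/a}$\;
Release $v$ at time $\delta_{\max}-\delta_v$, making it a center if it is uncovered\;
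Grow all clusters at unit speed until $V$ is covered\;
\end{algorithm}

A node $u$ joins the center $c$ that maximizes $\delta_c-\dist(u,c)$. In particular, $\dist(u,c)\le\delta_c$. The analysis rests on the fact that few nodes would win $u$ if their own shift were raised by a factor $1+2/a$.

\begin{lemma}\label{lem:near}
Fix a node $u$ and a nonempty set $U\subseteq V$. Let $F=\max_{v\in U}\{\delta_v-\dist(u,v)\}$, and let $Q$ be the number of $v\in U$ with $(1+2/a)\delta_v-\dist(u,v)\ge F$. Then $\E Q\le1+e^2$ and $\E\,(17/16)^Q\le2$.
\end{lemma}
\begin{proof}
Let
\[
p_v(x)=\Pr\bigl(\delta_v-\dist(u,v)>x\bigr),\qquad
q_v(x)=\Pr\bigl((1+2/a)\delta_v-\dist(u,v)\ge x\bigr).
\]
We have $\Pr(\delta_v>y)=\min\{1,(aR/y)^a\}$ for $y>0$, and $(1+2/a)^a\le e^2$. Hence $q_v(x)\le e^2p_v(x)$.

Condition on $F=x$ and on the node that attains the maximum. The other shifts remain independent, each conditioned on $\delta_v-\dist(u,v)\le x$. Each other node is counted in $Q$ with probability
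\[
\frac{q_v(x)-p_v(x)}{1-p_v(x)}\le q_v(x)\le e^2p_v(x).
\]
The distribution function of $F$ is $\prod_{v\in U}(1-p_v(x))$, which is continuous. So $Y=-\sum_{v\in U}\ln(1-p_v(F))$ is exponential with mean one, and $\sum_{v\in U}p_v(F)\le Y$. It follows that $\E Q\le1+e^2$ and
\[
\E\,(17/16)^Q\le\frac{17}{16}\,\E\exp(e^2Y/16)=\frac{17}{16-e^2}\le2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:pareto}
Let $G$ be connected and let $T_0=aR\,n^{2/a}$. With probability $1-O(1/n)$, {\tt PARETO}$(a,R)$ has duration at most $T_0$ and
\[
\Delta''=O\bigl(a(\Delta+T_0\log n)\bigr).
\]
For $a=\log n$, the same bound holds for $\Delta'$. If moreover $18\le k<n$ and $R\ge54\Ropt(k)$, then with probability at least $1/2$ these bounds hold and there are at most $k$ clusters.
\end{theorem}
\begin{proof}
For each node $u$, let $Q_u$ be the count of Lemma~\ref{lem:near} when $U$ is the ball of radius $2T_0$ around $u$. Fix a shortest path for every pair of nodes, and split each such path $\pi$ into classes according to position modulo $\lfloor4T_0\rfloor+1$. Within a class the balls are disjoint, so the variables $Q_u$ are independent. Since $(17/16)^{12}\ge2$, their sum over a class of $r$ nodes exceeds $12(r+4\log n)$ with probability at most $n^{-4}$. Also, all keys exceed $n^{-2}$ with probability at least $1-1/n$. Thus, with probability $1-O(1/n)$,
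\begin{equation}\label{eq:good}
\delta_{\max}\le T_0,\qquad \max_uQ_u=O(\log n),\qquad
\sum_{u\in\pi}Q_u=O(\Delta+T_0\log n)\ \text{ for every fixed }\pi .
\end{equation}
Assume~\eqref{eq:good}. The duration and $\Ralg$ are then at most $T_0$.

We claim that a center $c$ is counted in $Q_u$ whenever its cluster contains a node $u_0$ with $\dist(u,u_0)\le\delta_c/a$. Indeed, $\dist(u,c)\le2T_0$, and for every node $v$,
\[
\delta_v-\dist(u,v)\le\delta_v-\dist(u_0,v)+\frac{\delta_c}{a}
\le\delta_c-\dist(u_0,c)+\frac{\delta_c}{a}
\le\Bigl(1+\frac2a\Bigr)\delta_c-\dist(u,c).
\]

Let $S_\pi$ be the sum of $\delta_c$ over the centers of the clusters that meet $\pi$. If $\delta_c/a$ is at most the length of $\pi$, the claim shows that $c$ is counted at $\delta_c/a$ or more nodes of $\pi$. Such centers contribute at most $a\sum_{u\in\pi}Q_u$ to $S_\pi$. Every other center in the sum is counted at the first node of $\pi$, so together these contribute $O(T_0\log n)$. Hence $S_\pi=O(a(\Delta+T_0\log n))$.

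The clusters that meet $\pi$ contain a simple quotient path between the clusters of its endpoints. An edge between centers $c$ and $c'$ has weight at most $\delta_c+\delta_{c'}+1$, and all shifts are at least one. So this path has weight at most $3S_\pi$, which proves the bound on $\Delta''$. If $a=\log n$, every shift is at least $T_0/4$. The path then has at most $4S_\pi/T_0$ nodes, which proves the bound on $\Delta'$.

Finally, suppose $R\ge54\Ropt(k)$. By Lemma~\ref{lem:merge}, there is a set $P$ of at most $k/18$ nodes such that every node is within distance $R$ of $P$. Since $R\le\delta_c/a$ for every $c$, the claim with $u_0=c$ shows that under~\eqref{eq:good} there are at most $\sum_{u\in P}Q_u$ clusters. By Markov's inequality, this sum exceeds $k$ with probability at most $(1+e^2)/18<0.47$.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $G$ be connected, $18\le k<n$ and $\log^3n\le\lambda\le n$. There is a schedule that, with probability at least $1/2$, has duration at most $\lambda\Ropt(k)$, grows at most $k$ clusters, and gives $\Delta''=O(\Delta\log n/\log\lambda)$. There is another that, with the same probability and budgets, gives $\Delta'=O(\Delta\log n)$. Hence both bounds of Theorem~\ref{thm:lower} are tight for $\lambda\ge\log^3n$.
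\end{corollary}
\begin{proof}
Let $R=54\Ropt(k)$. Take $a=8\log n/\log\lambda$ for the first schedule and $a=\log n$ for the second. In both cases $T_0\log n\le54\lambda^{1/4}\Ropt(k)\log^2n\le\lambda\Ropt(k)$. If $\Delta>T_0\log n$, apply Theorem~\ref{thm:pareto}. Otherwise, grow a single cluster from the node with the least key. This takes at most $\Delta$ steps and gives $\Delta'=\Delta''\le2\Delta$.
\end{proof}

\section{Distributed implementation and performance analysis}\label{sec:mr}

The matching schedule does not need to know $\Ropt(k)$ or $\Delta$. We use the MapReduce model MR$(M_G,M_L)$ of~\cite{PPRSU}, with total memory $M_G$ and memory $M_L$ per reducer. Let $G$ have $m$ edges, let $0<\epsilon'<\epsilon<1$ be constants, and let $M_G=\Theta(m)$ and $M_L=\Theta(n^\epsilon)$. The \emph{doubling dimension} of $G$ is the least integer $b>0$ such that every ball can be covered by $2^b$ balls of half its radius.

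We borrow three facts from~\cite[Lemmas~1 and~3, and the proof of Theorem~4]{CPPU}. First, $\Ropt(k)=O(\lceil\Delta/k^{1/b}\rceil)$. Second, a growing step takes $O(1)$ rounds. Third, the diameter of a quotient graph with $O(n^{\epsilon'})$ nodes can be overestimated by at most a constant factor in $O(1)$ rounds. This last step uses the spanner of~\cite{BS}, which also applies to weighted graphs.

\begin{theorem}\label{thm:mr}
Let $G$ be connected with doubling dimension $b$, and let $1\le a\le\log n$. With the above memory bounds, a value between $\Delta$ and $O(a\Delta)$ can be computed, with high probability, in
\[
O\!\left(a\,n^{2/a}\left\lceil\frac{\Delta}{n^{\epsilon'/b}}\right\rceil\log n\right)
\]
rounds.
\end{theorem}
\begin{proof}
Let $k=\lceil n^{\epsilon'}\rceil$ and try $R=1,2,4,\dots$ in turn. For each value, run a breadth-first search from one node for $\lceil T_0\log n\rceil$ steps. If it covers $G$, return twice its depth. Otherwise $\Delta>T_0\log n$. In that case run {\tt PARETO}$(a,R)$ independently $\Theta(\log n)$ times, discarding runs with $\delta_{\max}>T_0$. As in~\cite{MPX}, the integer part of a release time gives the starting step, and the fractional part breaks ties.

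Stop at the first run with at most $k$ clusters. Weight the quotient edge between centers $c$ and $c'$ by the least value of $\dist(c,u)+1+\dist(v,c')$ over the edges $uv$ from the first cluster to the second. This weight lies between $\dist(c,c')$ and $\delta_c+\delta_{c'}+1$. So the resulting estimate is at least $\Delta$, and the proof of Theorem~\ref{thm:pareto} bounds it by $O(a\Delta)$. That bound holds for every $R$, so with high probability it holds in all of the $O(\log^2n)$ runs.

With high probability the search stops at some $R\le108\Ropt(k)$. Each value of $R$ costs $O(T_0\log n)$ rounds, and these costs form a geometric series.
\end{proof}

For $a=\log n$, this gives ratio $O(\log n)$ within the number of rounds that the spanner-based implementation in~\cite{CPPU} uses for ratio $O(\log^3n)$. If $b$ is constant and $\Delta\ge n^{\epsilon/b}$, a large constant $a$ and a slightly larger $\epsilon'$ give a constant ratio within that same number of rounds. This is consistent with Theorem~\ref{thm:lower}, because the extra clusters pay for a polynomial $\lambda$.

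\section{Planar graphs of low doubling dimension}\label{sec:planar}

A comb with long, closely spaced teeth has large doubling dimension. Joining the teeth by rungs repairs this, but creates shortcuts near the centers. To neutralize the shortcuts, we make the graph wider as it approaches the centers. The resulting gadget is a discrete version of the Grushin half-plane from sub-Riemannian geometry.

\begin{definition}
Let $L\ge32$ be a power of two, $s\ge2$ an integer, and $W\ge L^2$ a multiple of $L$. Let $\sigma(0)=1$, and for $y\ge1$ let $\sigma(y)$ be the largest power of two not exceeding $y$. The \emph{points} of a \emph{pyramid} are the integer pairs $(x,y)$ with $0\le y\le L$, $0\le x\le W$ and $x$ a multiple of $\sigma(y)$. A \emph{link}, which is a path of $s$ edges, joins $(x,y)$ to $(x,y+1)$ whenever both are points. A link also joins consecutive points of each row $y\ge1$. Each point $(x,0)$ is a corner of its own square mesh of at most $s\times s$ nodes, called a \emph{blob}. The \emph{ports} are $(0,L)$ and $(W,L)$, and their distance $\ell=sW/L$ is the \emph{length} of the pyramid.
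\end{definition}

A pyramid is planar and has maximum degree four. From any point, the next row up is at most two links away, so the diameter is $O(\ell)$. The links contain $O(\ell L\log L)$ nodes in total. A \emph{chain} is a sequence of pyramids of a common length $\ell$, with consecutive pyramids joined port to port by paths of $\ell$ edges.

\begin{lemma}\label{lem:doubling}
The doubling dimension of a chain is bounded by an absolute constant. This remains true if a rectangular mesh, possibly with all edges subdivided equally, is joined to a free port by a path.
\end{lemma}
\begin{proof}
Paths and equally subdivided meshes have bounded doubling dimension. If a ball lies in the union of $O(1)$ isometric subgraphs of bounded doubling dimension, then $O(1)$ balls of half its radius cover it.

Consider one pyramid. A ball of radius $O(s)$ meets $O(1)$ links and blobs, so the remark above applies. For larger balls, let $\rho$ be a power of two. If $\rho\le L$, let $P_\rho$ consist of the points with $y$ a positive multiple of $\rho$ and $x$ a multiple of $\rho\sigma(y)$. If $\rho>L$, let it consist of the points of row $L$ with $x$ a multiple of $\rho L$. Every node is within distance $O(\rho s)$ of $P_\rho$: climb to a row used by $P_\rho$, then walk along it.

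A ball of radius $O(\rho s)$ meets $O(1)$ of these rows. Two points of the ball in such a row $y$ are joined by $O(\rho)$ links. Each of these links changes $x$ by $O(\sigma(y))$, because $\rho\le y$ or $y=L$. So the ball contains $O(1)$ points of $P_\rho$. Given a ball of radius $r$, take $\rho s$ to be a small constant fraction of $r$. The balls of radius $r/2$ around the $O(1)$ points of $P_\rho$ within distance $2r$ of its center then cover it.

In a chain, a ball of radius $O(\ell)$ meets $O(1)$ pyramids and paths. A ball of larger radius $r$ meets $O(r/\ell)$ consecutive ones, which can be split into $O(1)$ groups of diameter at most $r/2$. The mesh and its path add two more isometric subgraphs.
\end{proof}

\begin{lemma}\label{lem:pyramid}
Let a pyramid $\Pi$ of length $\ell$ be attached to the rest of $G$ only by bridges, at most one at each port. Suppose that, for some schedule and some time $t_0$:
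\begin{enumerate}
\item[(i)] every blob of $\Pi$ has a node released by time $t_0$;
\item[(ii)] no node of these blobs is released before time $t_0-s$;
\item[(iii)] every other node $v$ of $G$ satisfies $t_v+\dist(v,\Pi)\ge t_0+2sL$.
\end{enumerate}
Take one node at or beyond each port. In any clustering grown by the schedule, every simple quotient path between the clusters of these two nodes has a subpath of weight at least $L\ell/44$ whose clusters are centered in $\Pi$.
\end{lemma}
\begin{proof}
For a node $u$ of $\Pi$, let $(x_u,y_u)$ be a nearest point. Using (i) for the blob below this point, we get $f(u)\le t_0+s(y_u+3)<t_0+2sL$. By (iii), the center $c$ of $u$ lies in a blob of $\Pi$. By (ii), $\dist(c,u)\le s(y_u+4)$. So a path of at most $y_u+4$ links joins $(x_c,0)$ to $(x_u,y_u)$. It needs $y_u$ upward links, so it has at most four horizontal links and never goes above row $y_u+2$. Therefore
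\begin{equation}\label{eq:narrow}
|x_c-x_u|\le4(y_u+2).
\end{equation}

Consider a quotient edge of weight $\omega$ between centers $c,c'$ in different blobs of $\Pi$. A path realizing $\omega$ stays in $\Pi$, and it contains an edge $uv$ with $u$ in the cluster of $c$ and $v$ in that of $c'$. We have $|x_u-x_v|\le y_u$ and $y_v\le y_u+1$, so~\eqref{eq:narrow} gives $|x_c-x_{c'}|\le9y_u+20$. On the other hand, $\omega\ge2s$ and $\omega\ge\dist(c,u)\ge s(y_u-1/2)$. Hence
\begin{equation}\label{eq:cost}
\omega\ge s\,|x_c-x_{c'}|/22 .
\end{equation}
This also holds trivially for two centers in the same blob.

A cluster centered outside $\Pi$ lies entirely beyond one of the bridges. Among the clusters centered in $\Pi$, it can be adjacent only to the cluster of the corresponding port. The quotient path therefore has a subpath from the cluster of one port to the cluster of the other, using only clusters centered in $\Pi$. By~\eqref{eq:narrow}, the coordinates $x_c$ of its first and last centers differ by at least $W-8(L+2)\ge W/2$. Summing~\eqref{eq:cost} gives weight at least $sW/44=L\ell/44$.
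\end{proof}

\subsection{The algorithm used in the experiments}

The experiments of~\cite{CPPU} compute $\Delta''$ from the output of {\tt CLUSTER}$(\tau)$. We need only the first iteration of this algorithm. If $n\ge8\tau\log n$, it makes each node a center independently with probability $4\tau\log n/n$. It then grows the clusters, adding no centers, until half of the nodes are covered.

\begin{theorem}\label{thm:cluster}
There is an infinite family of planar graphs of maximum degree four and bounded doubling dimension, each with a value $\tau=n^{\Theta(1)}$, on which {\tt CLUSTER}$(\tau)$ gives, with high probability,
\[
\Delta''\ge\tau^{1/4-o(1)}\Delta=n^{1/14-o(1)}\Delta .
\]
\end{theorem}
\begin{proof}
For a large integer $M$, let
\[
L=2^M,\qquad s=L^5,\qquad W=L^4M^4,\qquad z=L^2M^3,\qquad \tau=L^4M^6 .
\]
Take a pyramid with $s\times s$ blobs. Its length is $\ell=L^8M^4$, and it has $O(L^{14}M^4)$ nodes. Take also a square mesh with $\ell/z$ edges per side, and subdivide each edge into $z$ edges. Join a corner of the mesh to a port by a path of $2sL$ edges. Then $n=\Theta(\ell^2/z)=\Theta(L^{14}M^5)$ and $\Delta=O(\ell)$. The doubling dimension is bounded by Lemma~\ref{lem:doubling}.

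The first batch selects each node with probability $\Theta(M^2/L^{10})$. A blob receives $\Theta(M^2)$ centers in expectation. The links and the connecting path have $O(L^9M^5)$ nodes, and so receive $O(M^7/L)$ centers in expectation. With high probability, therefore, every blob receives a center, the links and the path receive none, and the batch has $O(L^4M^7)$ centers.

In $2sL$ steps one center covers $O((sL)^2/z)=O(L^{10}/M^3)$ nodes of the subdivided mesh. Even counting the whole pyramid and the path, only $O(L^{14}M^4)=o(n)$ nodes are covered by then. So no other node is released before time $2sL$. Lemma~\ref{lem:pyramid} applies with $t_0=0$ and gives $\Delta''=\Omega(L\Delta)$.
\end{proof}

\subsection{Arbitrary schedules}

We cannot attach many long gadgets to one root without raising the doubling dimension. We place them in a chain, and pay a few $\log\log n$ factors.

\begin{theorem}\label{thm:planar}
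For every constant $p\ge1$ there is an infinite family of planar graphs of maximum degree four and bounded doubling dimension, each with a value $k=n^{\Theta(1)}$, on which the following holds with high probability. Every clustering with at most $k$ clusters grown by a schedule of duration at most $\Ropt(k)\log^pn$ satisfies
\[
\Delta''=\Omega\!\left(\Delta\,\frac{\log n}{(\log\log n)^3}\right).
\]
\end{theorem}
\begin{proof}
Implied constants may depend on $p$. For a large integer $M$, let $k=N=2^M$ and $R=N^{10}$, and let $H$ be the power of two in $[RM^{p+3},2RM^{p+3})$. Set
\[
B=M^{p+7},\qquad I=\lfloor M/\log B\rfloor,\qquad \theta_*=N^{-13},\qquad \theta_i=N^{-16}B^{-i}.
\]
Let $L$ be the largest power of two not exceeding $\eta M/\log^2M$, for a small constant $\eta>0$ that depends on $p$.

A \emph{type} is a pair $(i,s)$ with $0\le i<I$ and $s$ a power of two in $[R/(4L),H/(2L)]$. There are $J=\Theta(\log M)$ values of $s$. A pyramid of type $(i,s)$ has parameters $L$, $s$ and $W=HL/s$, so its length is $H$ and $2L^2\le W\le M^{p+5}$. Its blobs have between $M/\theta_i$ and $2M/\theta_i$ nodes each, which is allowed because $2M/\theta_i\le2MN^{17}\le s^2$.

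Form a chain with $\lceil NR/H\rceil$ pyramids of every type, and let $Z$ be their total number. By a path of $H$ edges, join one end of the chain to a corner of an $N^4\times3(N+1)R$ mesh, which we call the \emph{strip}. Then $\log n=\Theta(M)$ and $\Delta=O(ZH)$, and Lemma~\ref{lem:doubling} bounds the doubling dimension.

Call the nodes outside the blobs and the strip \emph{light}. They form a connected subgraph with $O(ZHL\log L)=O(M^2NR)$ nodes. By Fact~\ref{fact:mm}, $N/2$ balls of radius $O(M^2R)$ cover them. The blobs have diameter at most $R$, and $N/2$ balls of radius $O(R)$ cover the strip. So $\Ropt(k)=O(M^2R)$, and the permitted duration $T$ is at most $H$.

Call a pyramid of type $(i,s)$ \emph{clean} if the least key of each of its blobs lies in $(\theta_{i+1},\theta_i]$. Pyramids fail to be clean independently, each with probability at most $(W+1)(e^{-M}+2M/B)=o(1)$. Cut the strip into $N^4\times R$ blocks, each of which contains $N$ keys at most $\theta_*$ in expectation. With high probability:
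\begin{itemize}
\item at least half of the pyramids of each type are clean;
\item all light keys exceed $\theta_*$, and all keys of the strip exceed $\theta_0$;
\item every block contains a key at most $\theta_*$.
\end{itemize}
Fix such keys and a clustering as in the statement, and let $g_i=t(\theta_*)-t(\theta_i)\le H$.

Every block has a node covered by time $t(\theta_*)$. Its center is light or in the strip, since the blobs are farther away than $T$. The center is therefore released no earlier than $t(\theta_0)$, and lies within distance $g_0$. If $g_0<R$, taking every third block gives $N+1$ distinct centers. Hence $g_0\ge R$, and
\[
\sum_{i=0}^{I-1}\ln(g_{i+1}/g_i)\le\ln(H/R)=O(\log M).
\]
The terms are nonnegative, so at least half of them are $O(\log^2M/M)$. If $\eta$ is small enough, each such index $i$ satisfies $g_{i+1}-g_i\le g_i/(4L)$.

For such an $i$, let $s$ be the power of two in $[g_i/(4L),g_i/(2L))$. Every clean pyramid of type $(i,s)$ satisfies the hypotheses of Lemma~\ref{lem:pyramid} with $t_0=t(\theta_i)$. Conditions (i) and (ii) follow from cleanness and from $g_{i+1}-g_i\le s$. For (iii), note that $t(\theta_*)=t_0+g_i>t_0+2sL$. Light nodes are released no earlier than $t(\theta_*)$, while the strip and the blobs of other pyramids are at distance at least $H\ge t(\theta_*)$.

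Thus Lemma~\ref{lem:pyramid} applies to at least $Z/(4J)$ pyramids. A shortest quotient path between the two ends of the chain contains disjoint subpaths of weight at least $LH/44$, one for each of them. Therefore $\Delta''/\Delta=\Omega(L/J)=\Omega(M/\log^3M)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

In the parameter ranges of Theorems~\ref{thm:kcenter} and~\ref{thm:lower}, with $\lambda\ge\log^3n$, we have determined what can be gained by retiming the release of randomly ordered centers. The best ratio is $\Theta(\log n)$ for $k$-center and for the unweighted diameter estimate, and $\Theta(\log n/\log\lambda)$ for the weighted estimate. The planar examples show that low doubling dimension, planarity and bounded degree together do not explain the small ratios observed in experiments. These examples rely on large differences in volume between nearby balls of equal radius, and such differences may be rare in real road networks.

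Two questions remain. For polylogarithmic $\lambda\ge\log^3n$, the best ratio of the weighted estimate on graphs of constant doubling dimension lies between $\Omega(\log n/(\log\log n)^3)$ and $O(\log n/\log\log n)$, and we do not know its exact order. We also do not know whether the exponent $1/4$ in Theorem~\ref{thm:cluster} is the worst possible for {\tt CLUSTER} on such graphs.

\begin{thebibliography}{99}\small

\bibitem{AMV} D.~Ajwani, U.~Meyer, and D.~Veith. I/O-efficient hierarchical diameter approximation. In \emph{Proc. ESA}, 2012.

\bibitem{ASZ} A.~Andoni, C.~Stein, and P.~Zhong. Parallel approximate undirected shortest paths via low hop emulators. In \emph{Proc. STOC}, 2020.

\bibitem{BS} S.~Baswana and S.~Sen. A simple and linear time randomized algorithm for computing sparse spanners in weighted graphs. \emph{Random Structures \& Algorithms}, 30(4), 2007.

\bibitem{CPPU} M.~Ceccarello, A.~Pietracaprina, G.~Pucci, and E.~Upfal. Space and time efficient parallel graph decomposition, clustering, and diameter approximation. In \emph{Proc. SPAA}, 2015. arXiv:1407.3144.

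\bibitem{CPPU2} M.~Ceccarello, A.~Pietracaprina, G.~Pucci, and E.~Upfal. A practical parallel algorithm for diameter approximation of massive weighted graphs. In \emph{Proc. IPDPS}, 2016. arXiv:1506.03265.

\bibitem{CDH} Y.-J.~Chang, V.~Dani, and T.~P.~Hayes. Low-distortion clustering in bounded growth graphs. arXiv:2405.05132, 2024.

\bibitem{CDHP} Y.-J.~Chang, V.~Dani, T.~P.~Hayes, and S.~Pettie. The energy complexity of BFS in radio networks. In \emph{Proc. PODC}, 2020.

\bibitem{CD} A.~Czumaj and P.~Davies. Exploiting spontaneous transmissions for broadcasting and leader election in radio networks. In \emph{Proc. PODC}, 2017. arXiv:1703.01859.

\bibitem{Filtser} A.~Filtser. Steiner point removal with distortion $O(\log k)$ using the Relaxed-Voronoi algorithm. \emph{SIAM J. Comput.}, 48(2), 2019.

\bibitem{HW} B.~Haeupler and D.~Wajc. A faster distributed radio broadcast primitive. In \emph{Proc. PODC}, 2016.

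\bibitem{Li} J.~Li. Faster parallel algorithm for approximate shortest path. In \emph{Proc. STOC}, 2020.

\bibitem{MM} A.~Meir and J.~W.~Moon. Relations between packing and covering numbers of a tree. \emph{Pacific J. Math.}, 61(1), 1975.

\bibitem{Meyer} U.~Meyer. On trade-offs in external-memory diameter-approximation. In \emph{Proc. SWAT}, 2008.

\bibitem{MPVX} G.~L.~Miller, R.~Peng, A.~Vladu, and S.~C.~Xu. Improved parallel algorithms for spanners and hopsets. In \emph{Proc. SPAA}, 2015.

\bibitem{MPX} G.~L.~Miller, R.~Peng, and S.~C.~Xu. Parallel graph decompositions using random shifts. In \emph{Proc. SPAA}, 2013.

\bibitem{PPRSU} A.~Pietracaprina, G.~Pucci, M.~Riondato, F.~Silvestri, and E.~Upfal. Space-round tradeoffs for MapReduce computations. In \emph{Proc. ICS}, 2012.

\bibitem{Thorup} M.~Thorup. Quick $k$-median, $k$-center, and facility location for sparse graphs. \emph{SIAM J. Comput.}, 34(2), 2005.

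\end{thebibliography}

\end{document}
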